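# FILLING ARCHITECTURES WITHOUT CERTIFICATES: AN ARITHMETIC OBSTRUCTION FOR QUADRATIC NETWORKS, AN EXAMPLE AT DEPTH EIGHT, AND EXPONENTIAL BOUNDS FOR THE LEAST MODULUS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polynomial neural network can be proved filling by a *certificate*: an integer parameter point at which a maximal minor of the Jacobian is nonzero modulo some integer. The recent census of minimal filling architectures with quadratic activation, two inputs and one output obtains all its certificates, through depth 8, from the prime 101 and the weights 1, 2, 3. We ask whether a fixed modulus, or a fixed finite set of weights, can serve at every depth. Neither can. In the same setting let $N=2^{L-1}+1$ be the ambient dimension. At every sufficiently large depth $L$, some minimal filling architecture has no certificate modulo any integer up to $c\sqrt N/L^2$, and its Jacobian is deficient at every real point with at most $cN^{1/4}/L$ distinct weights. Conversely a prime of size $O(N^2)$ always suffices, so in the worst case the least modulus has $\Theta(L)$ digits. Failure does not require bad reduction: at large depth we give an explicit architecture whose Jacobian is generically surjective in every characteristic other than 2 and 3, yet loses a positive fraction of its rank at every integer point modulo any fixed prime. The obstruction already occurs in the census, whose entry $(2,3,3,4,5,8,8,2,1)$ has no certificate modulo 3.

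## 1. Introduction

**1.1. The objects.** The activation is always $\sigma(z)_j=z_j^2$. An *architecture* $d=(d_0,\dots,d_L)$ has the parameter map

$$\Psi_d:\ \theta=(W_1,\dots,W_L)\ \longmapsto\ W_L\,\sigma\,W_{L-1}\cdots\sigma\,W_1x,$$

where $W_k$ is a $d_k\times d_{k-1}$ matrix. Its values lie in the *ambient space* of $d_L$-tuples of forms of degree $D=2^{L-1}$. The architecture is *filling* if the image of the real weights is Zariski dense there. It is a *minimal filling architecture* (MFA) if, in addition, no hidden width can be lowered without losing this property.

The Jacobian $J_d$ of $\Psi_d$ has integer polynomials as entries, so it can be evaluated over any field. Its *corank* at a point is the ambient dimension minus its rank. Filling is equivalent to generic corank 0 in characteristic zero [3, §3.3]. A *certificate modulo $M$* is an integer point together with a minor of $J_d$, of the size of the ambient dimension, that is nonzero modulo $M$ at that point.

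We call $d$ *binary* if $d_0=2$ and $d_L=1$. The ambient dimension is then

$$N=D+1=2^{L-1}+1.$$

**1.2. The source and the question it raises.** The paper [1] proves that the eighteen binary architectures tabulated by Dao and Rodriguez [2], and 107 more of depth 8, are MFAs. Each certificate is found by drawing weights from $\{1,2,3\}$ until the rank modulo 101 is full. At depth 8 this took up to 84 draws. The source also records a point that works modulo 101 but not modulo 11 or 29 [1, Proposition 9.2].

One unlucky point can be replaced by another. The question here is whether *every* point can be unlucky. Does the search always end on a filling architecture? If not, how large must the modulus and the set of weights be?

**1.3. Results.** The letters $c,C$ denote positive absolute constants, which may differ between statements.

**Theorem 1.1 (Theorem A).** *For every sufficiently large $L$ there is a binary MFA $d$ of depth $L$ such that*

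(i) *$d$ has no certificate modulo any integer $M\le c\sqrt N/L^2$;*

(ii) *$J_d$ has positive corank at every real point whose weights take at most $cN^{1/4}/L$ distinct values.*

This MFA is found inside an explicit architecture, about which more can be said.

**Theorem 1.2 (Theorem B).** *For every sufficiently large $L$, the binary architecture $d^{(L)}$ of Section 5.1 has the following properties.*

(i) *Its Jacobian has generic corank $0$ over every algebraically closed field of characteristic other than $2$ and $3$. In particular it is filling.*

(ii) *Over any field, at a point where the columns of $W_{L-1}$ lie on $q$ lines through the origin, the corank is at least*
$$cN/q-CL^2\sqrt N.$$
*Modulo a prime $p$ this applies to every integer point, with $q=p+1$.*

(iii) *For every prime $p\ge5$, some integer point has corank at most $CLN/p$ modulo $p$.*

(iv) *For every prime $p$, weights in $\mathbb F_p$ produce at most $p^{\,N-cN/(p+1)+CL^2\sqrt N}$ of the $p^N$ forms over $\mathbb F_p$.*

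Thus, for large $L$, some maximal minor is a nonzero polynomial modulo 101, while all maximal minors vanish modulo 101 at all integer points. For $5\le p\le c\sqrt N/L^2$, parts (ii) and (iii) show that the least corank modulo $p$ is $N/p$ up to a factor $O(L)$.

**Theorem 1.3 (Theorem C).** *Every filling binary architecture has a certificate modulo some prime $p\le CN^2$, with weights in $\{0,\dots,N^2\}$. Consequently, if $\mu_L$ is the maximum over filling binary architectures of depth $L$ of the least modulus admitting a certificate, then for large $L$*
$$c\,2^{L/2}/L^2\ \le\ \mu_L\ \le\ C\,4^L .$$

The mechanism can be seen in small cases.

**Proposition 1.4 (Proposition D).** (i) *For $n\ge2$ the architecture $(n,n,2)$ is an MFA. It has a certificate modulo an odd prime $p$ if and only if $p\ge n-1$.*

(ii) *The depth-8 MFA $(2,3,3,4,5,8,8,2,1)$ of* [1, Table 3] *has no certificate modulo $3$.*

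**1.4. What is not claimed.** First, no theorem of [1] or [2] is affected. A certificate that has been found is a proof; we show that one of the prescribed kind need not exist.

Second, the exponential rate of $\mu_L$ is not determined. It lies between $\sqrt2$ and 4.

Third, the MFA of Theorem 1.1 is not named: every MFA below $d^{(L)}$ will do. The constants are effective but poor, and we do not claim that 101 fails for a binary architecture small enough to compute with.

Fourth, the obstruction is specific to squares. Nothing is asserted for higher activation degrees.

**1.5. Related work.** The finite-field rank computation for these networks was introduced by Kileel, Trager and Bruna, who observe that it gives the true dimension for almost all primes [3, §3.3]. That statement concerns one architecture at a time. Theorem 1.1 shows that, for points over the prime field, the exceptions can include every prime up to an exponential function of the depth. Zubkov, Wu, Yang, Mody and Chen [4] count the outputs of shallow networks over finite fields; theirs is the closest work to Theorem 1.2(iv). We know of no earlier lower bound on the certifying modulus that grows with the depth.

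The ingredient behind the obstruction is classical. A sum of squares has an orthogonal symmetry, which accounts for the bound (D3) of [1]; see also [5, Remark 8]. The need for non-proportional columns is familiar from uniqueness theorems for simultaneous diagonalisation [6]. Proposition 1.4(i) is that fact read over $\mathbb F_p$.

The main work is to make this symmetry decisive with only two inputs, where the other layers could make up the lost rank. We need a filling architecture with only $N^{1/2+o(1)}$ dimensions to spare. The sufficient widths of [3] are not that tight, and the non-defectivity theorem of [7] assumes activation degrees at least $2d_i-1$. Our construction borrows the splitting of a polynomial into blocks of coefficients from Paterson and Stockmeyer [8], and uses a Kronecker-type substitution built on the sets of Bose and Chowla [9].

## 2. Preliminaries

*Columns of the Jacobian.* Fix a parameter point over a field $\mathbb F$. Let $u_{k,j}$ be the form of degree $2^{k-1}$ entering neuron $j$ of layer $k$; its *activation* is $u_{k,j}^2$. Let $U_k$ be the span of the activations of layer $k$, and let $U_0$ be the space of linear forms. Let $b_{k,j}$ be the derivative of the output with respect to $u_{k,j}$. For $k<L$ the chain rule gives

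$$b_{k,j}=2u_{k,j}\,\beta_{k,j},\qquad \beta_{k,j}=\sum_i (W_{k+1})_{ij}\,b_{k+1,i}. \tag{1}$$

The columns of $J_d$ belonging to $W_k$ span

$$T_k=\sum_j b_{k,j}\,U_{k-1}.$$

When $d_0=2$ we identify forms of degree $a$ with the space $S_a$ of polynomials of degree at most $a$ in one variable $t$. Iterating (1) then gives

$$T_1+\dots+T_k\ \subseteq\ \sum_j b_{k,j}\,S_{2^{k-1}}. \tag{2}$$

*Padding.* Suppose $d'$ is obtained from $d$ by lowering hidden widths. A point of $d'$, padded with zero weights, is a point of $d$, and the columns of $J_{d'}$ are among those of $J_d$ there.

*Generic submersions.* Over an algebraically closed field, call a polynomial map between affine spaces a *generic submersion* if its differential is surjective at some point. The differential is then surjective on a dense open set, and the map is dominant. Hence a composite of generic submersions is again one. A map is a generic submersion as soon as one of its restrictions is.

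*Two cited facts.* Besides Bertrand's postulate and Chebyshev's estimates, we use the following.

**(BC)** [9] For every prime $\wp$ there are $\wp$ integers in $[1,\wp^4]$ whose sums of four terms, taken with repetition and without regard to order, are all distinct.

**(SZ)** [10] If a nonzero polynomial over $\mathbb F_p$ has total degree at most $\delta$, then its multiplicity of vanishing, averaged over all $\mathbb F_p$-points, is at most $\delta/p$.

## 3. The collision bound

Neurons with proportional outgoing weights lose rank together.

**Lemma 3.1.** *Work over any field, let $1\le k<L$, and put $n=d_{k-1}$. Partition layer $k$ into classes of sizes $n_1,\dots,n_q\le n$, so that the columns of $W_{k+1}$ in each class lie on one line through the origin. Then*
$$\dim\,(T_k+T_{k+1})/T_{k+1}\ \le\ d_k(n-1)-\sum_{i=1}^q\binom{n_i}{2}.$$

*Proof.* Fix the $i$-th class. On it $\beta_{k,j}=\lambda_j\beta$ for a single $\beta$ and scalars $\lambda_j$. From the $u_{k,j}$ of the class with $\lambda_j\neq0$, select a basis $v_1,\dots,v_a$ of their span, so that $a\le n_i$. Extend it to a list $v_1,\dots,v_n$ spanning $U_{k-1}$.

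By (1), the contribution of the class to $T_k$ lies in the span of the products $\beta v_lv_{l'}$ with $l\le a$ and $l\le l'\le n$. Those with $l=l'$ lie in $T_{k+1}$, because $\beta_{k,j}u_{k,j}^2$ does. The number of the others is
$$\sum_{l\le a}(n-l)\ \le\ \sum_{l\le n_i}(n-l)\ =\ n_i(n-1)-\binom{n_i}2 .$$
Sum over the classes. □

The partition into singletons is always allowed. If $d_{k+1}=2$ and the field is $\mathbb F_p$, there are only $p+1$ lines, so large classes are forced. By convexity,

$$\sum_{i=1}^q\binom{n_i}{2}\ \ge\ \frac{d_k^2}{2q}-\frac{d_k}{2}. \tag{3}$$

*Proof of Proposition 1.4.* (i) The ambient dimension is $n(n+1)$. Let $\mathbb F$ have characteristic other than 2. Take $W_1=I$, and suppose the columns $c_1,\dots,c_n$ of $W_2$ are pairwise independent. The image of the Jacobian contains $\mathbb F^2\otimes x_j^2$ and $c_j\otimes x_jx_l$ for all $j,l$. For $j\ne l$ the vectors $c_j,c_l$ span $\mathbb F^2$, so the image is everything.

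Such columns exist over every infinite field, and over $\mathbb F_p$ when $n\le p+1$. If $n>p+1$, two columns share a line, and Lemma 3.1 bounds the rank by $2n+n(n-1)-1$. Finally, the lemma bounds the rank of $(n,n-1,2)$ by $n^2-1$, which gives minimality.

(ii) At any point, bound each block of columns modulo the later ones. Use Lemma 3.1 with a single class in layer 7, with classes of sizes $n_i$ in layer 6, and with singletons in layers 5, 4 and 3. For the first two layers use (2), noting that $b_{2,j}u_{2,j}\in T_3$, and that $b_{2,j}=0$ if $u_{2,j}=0$.

| block | $T_8$ | $T_7$ | $T_6$ | $T_5$ | $T_4$ | $T_3$ | $T_1+T_2$ |
|---|---|---|---|---|---|---|---|
| bound | 2 | 13 | $56-\sum\binom{n_i}2$ | 32 | 15 | 8 | 6 |

Hence

$$\operatorname{rank}J_d\ \le\ 132-\sum_i\binom{n_i}{2}. \tag{4}$$

Modulo 3 the eight columns of $W_7$ lie on four lines. By (3) the sum is at least 4, so the rank is at most $128<129$. □

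## 4. An independence lemma for quartics

**Lemma 4.1.** *Let $\mathbb F$ be infinite, of characteristic other than $2$ and $3$. Let $X$ be the space of linear forms in $6s$ variables, and let $n\le s^2$. There are $\ell_1,\dots,\ell_n\in X$ for which the only relation*
$$\sum_{a<b}H_{ab}\,\ell_a^2\ell_b^2+\sum_a\ell_a^3\,y_a=0,\qquad H_{ab}\in\mathbb F,\quad y_a\in X, \tag{5}$$
*is the trivial one.*

*Proof.* It suffices to treat $n=s^2$. Index the forms by $a=(i,j)\in(\mathbb Z/s)^2$, and put $\pi_1a=i$, $\pi_2a=j$, $\pi_3a=i+j$. Any two of these maps together give a bijection onto $(\mathbb Z/s)^2$. Name the variables $\xi_{\nu,i}$ and $\eta_{\nu,i}$, with $\nu\in\{1,2,3\}$ and $i\in\mathbb Z/s$. Choose scalars $\lambda_a$ whose products over distinct unordered pairs are distinct, and set
$$\ell_a=\sum_{\nu=1}^3\big(\xi_{\nu,\pi_\nu a}+\lambda_a\,\eta_{\nu,\pi_\nu a}\big).$$

Let $a\neq b$. Two of the three maps, say $\pi_\nu$ and $\pi_\rho$, separate them. Define $a',b'$ by
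$$(\pi_\nu a',\pi_\rho a')=(\pi_\nu a,\pi_\rho b),\qquad(\pi_\nu b',\pi_\rho b')=(\pi_\nu b,\pi_\rho a).$$
Then $\{a',b'\}\ne\{a,b\}$. Consider the two monomials
$$\xi_{\nu,\pi_\nu a}\,\xi_{\nu,\pi_\nu b}\,\xi_{\rho,\pi_\rho a}\,\xi_{\rho,\pi_\rho b},\qquad \eta_{\nu,\pi_\nu a}\,\eta_{\nu,\pi_\nu b}\,\xi_{\rho,\pi_\rho a}\,\xi_{\rho,\pi_\rho b}.$$
None of the forms $\ell$ contains three of the variables of either monomial, so the second sum in (5) contributes to neither. In the first sum only the pairs $\{a,b\}$ and $\{a',b'\}$ contribute. After division by 4, the two coefficients give
$$H_{ab}+H_{a'b'}=0,\qquad\lambda_a\lambda_bH_{ab}+\lambda_{a'}\lambda_{b'}H_{a'b'}=0 .$$
Hence every $H_{ab}$ is zero.

Now fix $a$, and let $\partial_\nu$ be the derivative in $\xi_{\nu,\pi_\nu a}$. For $b\neq a$ the form $\ell_b$ contains at most one of these three variables, so $\partial_1\partial_2\partial_3(\ell_b^3y_b)=0$. Applying $\partial_1\partial_2\partial_3$ to (5) therefore gives
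$$6y_a+6\omega\ell_a=0,\qquad\omega=(\partial_1+\partial_2+\partial_3)y_a\in\mathbb F.$$
Thus $y_a=-\omega\ell_a$. Substituting this into the definition of $\omega$ gives $\omega=-3\omega$. So $\omega=0$ and $y_a=0$. □

## 5. The architecture, and that it is filling

**5.1. The widths.** The architecture has a narrow layer $\kappa$, the *neck*, whose inputs are arbitrary forms. The neck supplies most of the ambient dimension. The remaining positive fraction is supplied by a pair of quadrics near the output.

Let $e=2^\gamma$ be the least power of two with $e\ge\max(16L,2^{22})$. Put
$$\kappa=L-2-\gamma,\qquad m=2^{\kappa-1},\qquad h=e/2^{21},\qquad K=4e-2h,$$
$$s=\lfloor D^{1/4}/36\rfloor,\qquad w=6s.$$
Then $h$ is even and $4em=D$. Let $n$ be the least positive even integer with
$$n(n+w)\ \ge\ 2hm=D/2^{22}, \tag{6}$$
and put $n'=n+4K$.

As $L\to\infty$ we have $K=O(L)$, $n\sim\sqrt D/2048$ and $s^2\sim\sqrt D/1296$. We take $L$ large enough that $\kappa\ge2$ and $n\le s^2$. The hidden widths of $d^{(L)}$ are:

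| layer | $1\le i<\kappa$ | $\kappa$ | $\kappa+i,\ 1\le i\le\gamma-3$ | $L-4$ | $L-3$ | $L-2$ | $L-1$ |
|---|---|---|---|---|---|---|---|
| width | $2^i+1$ | $K$ | $2^{-i}e(w+2K)$ | $w+8K$ | $n'$ | $n'$ | $2$ |

**5.2. Proof of Theorem 1.2(i).** Let $\mathbb F$ be algebraically closed, of characteristic other than 2 and 3.

*Step 1: the two ends.* In each layer $i<\kappa$, take as inputs the polynomials $t^a$ for $0\le a\le 2^{i-1}$ and $t^a+t^{a+1}$ for $0\le a<2^{i-1}$. Their squares form a basis of $S_{2^i}$, so by induction this choice is possible, with weights in the prime field. Fix these weights. The $K$ inputs of the neck are now arbitrary elements of $S_m$.

Let $P,Q\in S_{2em}$ be the two inputs of layer $L-1$. The map $(P,Q)\mapsto P^2+Q^2\in S_D$ has surjective differential at $(1,t^{2em})$. So it suffices to show that the map from the weights to $(P,Q)$ is a generic submersion.

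The pair $(P,Q)$ is obtained by evaluating two quadratic forms at the $n'$ activations of layer $L-3$. By the proof of Proposition 1.4(i), the map from $(W_{L-2},W_{L-1})$ to this pair of quadratic forms is a generic submersion. We may therefore treat the two quadratic forms as free parameters.

*Step 2: the neck.* Label the neck neurons by *slots* $\alpha=(o,i)$, with $o\in\{1,2\}$ and $h\le i<2e$, and write $u_\alpha$ for their inputs. A slot is *high* if $i\ge e$ and *low* otherwise. It is *even* or *odd* as $i$ is. Put
$$Z=u_{(1,2e-1)}^2,\qquad Y=u_{(1,2e-2)}^2 .$$

There are $e-1$ even high slots other than $(1,2e-2)$. Reserve $\kappa$ of them as *digit slots* and $h$ others as *root slots*; this is possible because $\kappa+h<e$. Group the root slots in pairs $\{\alpha,\alpha'\}$, and let $\Phi$ be the product of the $h/2$ differences $u_\alpha^2-u_{\alpha'}^2$.

For $\alpha=(o,i)$ and $a=\lfloor i/2\rfloor$, define
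$$g_\alpha=\begin{cases}u_\alpha^2\,Z^{a}\,Y^{e-1-a},&\alpha\text{ high},\\[2pt] u_\alpha^2\,\Phi\,Z^{a-h/2}\,Y^{e-1-a},&\alpha\text{ low}.\end{cases}$$
Each $g_\alpha$ is a product of $e$ fixed linear combinations of neck activations.

List the slots as $\alpha_1,\dots,\alpha_K$ in this order: $(1,2e-1)$, then $(1,2e-2)$, then the other high slots, then the low slots. Note that $g_{\alpha_1}=Z^e$ and $g_{\alpha_2}=YZ^{e-1}$. In general,

$$g_{\alpha_j}\ \text{ depends only on }\ u_{\alpha_1},\dots,u_{\alpha_j}. \tag{7}$$

The *base point* of the neck is chosen as follows.

- Odd slots receive $t^m$.
- The digit slots receive $1+t^{2^j}$, for $0\le j<\kappa$.
- The root slots receive elements of $S_m$ with nonzero constant term, to be chosen in Step 6.
- All other even slots receive $1$.

At the base point $Z=t^{2m}$ and $Y=1$. Write $\phi$ for the value of $\Phi$ there.

*Step 3: variables for the quartics.* Take a prime $\wp$ with $w\le\wp\le2w$. Then $\wp^4\le D/81\le em/16$. By (BC) there are integers $\delta_1,\dots,\delta_w\in[1,em/16]$ whose sums of four terms are distinct.

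Divide $\delta_\nu$ by $m$ and write the remainder in binary. This expresses $\delta_\nu$ as a sum of at most $e/16+\kappa\le e/8$ of the numbers $1,2,4,\dots,m$. Let $y_\nu$ be the product of the corresponding digit activations, padded with factors $Y$ to exactly $e/8$ factors.

At the base point $y_\nu^2$ has degree $4\delta_\nu$ in $t$. The quartic monomials in $y_1^2,\dots,y_w^2$ therefore have distinct degrees, all at most $em$. So at the base point

$$\text{substituting } y_1^2,\dots,y_w^2 \text{ embeds the quartics in } w \text{ variables into } S_{em}. \tag{8}$$

*Step 4: the network computes all this.* Since $4fg=(f+g)^2-(f-g)^2$, a product of $2^a$ fixed linear combinations of neck activations can be placed in $U_{\kappa+a}$ with constant weights. This uses $2^{a-i+1}$ neurons of layer $\kappa+i$, for $1\le i\le a$.

Split each $g_\alpha$ into two products of $e/2$ factors, and place both in $U_{L-3}$. Altogether this uses $2^{1-i}eK$ neurons of layer $\kappa+i$, which is $8K$ in layer $L-4$ and $4K$ in layer $L-3$. Each $g_\alpha$ is now a quadratic form in the activations of layer $L-3$.

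Place the $y_\nu$ in $U_{L-5}$, using at most $2^{-i}ew$ further neurons of layer $\kappa+i$. The remaining $w$ neurons of layer $L-4$ compute the $y_\nu^2$. The remaining $n$ neurons of layer $L-3$ compute $\ell_1^2,\dots,\ell_n^2$, where the $\ell_a$ are arbitrary linear forms in the $y_\nu^2$.

Let $\mathbf e_1,\mathbf e_2$ be the unit vectors of $\mathbb F^2$, and let $o_j$ be the first coordinate of $\alpha_j$. For every $\varepsilon\ne0$, the following is then a restriction of the map left at the end of Step 1:

$$(P,Q)=\sum_{j=1}^K\varepsilon^j g_{\alpha_j}\mathbf e_{o_j}+\varepsilon^{K+1}\big(A(\ell_1^2,\dots,\ell_n^2),\ B(\ell_1^2,\dots,\ell_n^2)\big). \tag{9}$$

Its variables are the $u_\alpha$, the $\ell_a$, and two quadratic forms $A,B$ in $n$ variables $z_1,\dots,z_n$.

*Step 5: the limit Jacobian.* Evaluate the Jacobian of (9) at the base point, with the $\ell_a$ of Lemma 4.1 and with
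$$A=\sum_{a\le n/2}z_a^2,\qquad B=\sum_{a>n/2}z_a^2 .$$
Divide the columns belonging to $u_{\alpha_j}$ by $\varepsilon^j$, and all other columns by $\varepsilon^{K+1}$. By (7) the entries remain polynomials in $\varepsilon$. If the resulting matrix is surjective at $\varepsilon=0$, then it is surjective for some $\varepsilon\neq0$, and the proof is complete. So put $\varepsilon=0$.

The columns belonging to $A$, $B$ and the $\ell_a$ span $R_1\mathbf e_1\oplus R_2\mathbf e_2$. Here $R_o$ is spanned by all products $\ell_a^2\ell_b^2$, together with the $\ell_a^3y_\nu^2$ for $a$ in the $o$-th half of $\{1,\dots,n\}$. By Lemma 4.1, (8) and (6),
$$R_o\subseteq S_{em},\qquad\dim R_o=\binom n2+\frac n2\,w+\frac n2=\frac{n(n+w)}2\ \ge\ hm .$$
These two spaces do not depend on the root slots.

The columns belonging to a slot $\alpha=(o,i)$ come from $g_\alpha$ alone. They span $I_\alpha\mathbf e_o$, where
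$$I_\alpha=u_\alpha\,t^{2m\lfloor i/2\rfloor}S_m\quad(\alpha\text{ high}),\qquad I_\alpha=\phi\,t^{(i-h)m}S_m\quad(\alpha\text{ low}).$$
The scalars produced by differentiation are powers of 2, so they are nonzero.

*Step 6: these columns span.* Fix $o$. For a high slot, the generator of $I_\alpha$ vanishes at $t=0$ to order exactly $im$. So $I_\alpha$ contains a polynomial of every order from $im$ to $(i+1)m$. Together the high slots give every order from $em$ to $2em$, and therefore span $t^{em}S_{em}$. The low slots span $\phi\,S_{(e-h)m}$. It remains to arrange that

$$R_o+\phi\,S_{(e-h)m}=S_{em}\qquad(o=1,2). \tag{10}$$

Since $\dim R_o\ge hm$, evaluation at $hm$ general points of $\mathbb F$ maps each $R_o$ onto $\mathbb F^{hm}$. Split these points into $h$ groups of $m$, and let $f_1,\dots,f_h$ be the monic polynomials with these groups as roots. Give the $j$-th pair of root slots the values $(f_{2j-1}\pm f_{2j})/2$. For general points their constant terms are nonzero, as required.

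Then $\phi=f_1\cdots f_h$. So $\phi\,S_{(e-h)m}$ is exactly the kernel of the evaluation map on $S_{em}$, and (10) follows. □

## 6. The rank at points with few directions

*Proof of Theorem 1.2(ii).* Partition layer $L-2$ according to the $q$ lines, into classes of sizes $n_i$. Since $d_{L-2}=d_{L-3}=n'$, Lemma 3.1 applies. The blocks of columns are bounded as follows.

- By (2), layers $1,\dots,\kappa$ contribute at most $K(m+1)=D-2hm+K$.
- The matrices $W_{\kappa+1},\dots,W_{L-4}$ have $O(e^2w^2)=O(L^2\sqrt N)$ entries in all, because the widths there decrease geometrically.
- The matrix $W_{L-3}$ has $n'(w+8K)=nw+O(L\sqrt N)$ entries.
- Modulo $T_{L-1}$, the space $T_{L-2}$ has dimension at most $n'^2-\sum\binom{n_i}2$, and $n'^2=n^2+O(L\sqrt N)$.
- The matrices $W_{L-1}$ and $W_L$ have $2n'+2$ entries.

The minimality of $n$ in (6) gives $n^2+nw=2hm+O(\sqrt N)$. Adding the blocks,

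$$\operatorname{rank}J\ \le\ N+O(L^2\sqrt N)-\sum_i\binom{n_i}{2}. \tag{11}$$

Now apply (3), with $n'^2\sim N/2^{22}$. The last assertion holds because $d_{L-1}=2$ and $\mathbb F_p^2$ is a union of $p+1$ lines. □

*Proof of Theorem 1.2(iii).* Fix $W_1,\dots,W_{\kappa-1}$ over $\mathbb F_p$ as in Step 1. By Section 5.2, some $N\times N$ minor is a nonzero polynomial over $\mathbb F_p$ in the remaining weights. The output has total degree $\sum_{k\ge\kappa}2^{L-k}<8e$ in those weights, so the minor has degree at most $8eN$.

A determinant vanishes to order at least $\chi$ at a point where its matrix has corank $\chi$. By (SZ), some $\mathbb F_p$-point therefore has corank at most $8eN/p$. Finally $e=O(L)$. □

*Proof of Theorem 1.2(iv).* The output is determined by the inputs of the neck, the matrices $W_{\kappa+1},\dots,W_{L-3}$ and $W_L$, and one quadratic form in $n'$ variables for each line in $\mathbb F_p^2$. The form attached to a class of size $n_i$ can be written in $n_i$ linear forms.

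There are at most $4p^{n_i(n'-n_i)}$ subspaces of dimension $n_i$ in $\mathbb F_p^{n'}$. Each carries $p^{\binom{n_i+1}2}$ quadratic forms. So the class offers at most $4p^{\,n_in'-\binom{n_i}2}$ choices.

At most $n'$ classes are nonempty, and there are at most $(p+1)^{n'}$ lists of class sizes. The factors 4 and the choice of list thus contribute $p^{O(n')}$. The remaining exponents add up exactly as in (11), and (3) finishes the proof. □

*Proof of Theorem 1.1.* The architecture $d^{(L)}$ is filling, so there is a binary MFA $d\le d^{(L)}$. Padding introduces only zero columns into $W_{L-1}$ and preserves proportionality of the old ones. Hence the bound of Theorem 1.2(ii) holds for $d$.

With the constants of that bound, put $q_0=c\sqrt N/(2CL^2)$. If the columns of $W_{L-1}$ lie on at most $q_0$ lines, then the corank is at least $CL^2\sqrt N$.

(i) Let $M\le q_0-1$, and let $p^a$ be a prime power dividing $M$. At any integer point the corank modulo $p$ is at least $CL^2\sqrt N$. For large $L$ this exceeds $\log_2M\ge a$. By the Smith normal form, a square integer matrix of corank at least $a$ modulo $p$ has determinant divisible by $p^a$. So $M$ divides every $N\times N$ minor.

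(ii) If the weights take at most $\sqrt{q_0}$ values, then $W_{L-1}$, which has at most two rows, has at most $q_0$ distinct columns. □

## 7. A prime that suffices

*Proof of Theorem 1.3.* The activations of layer $k$ lie in $S_{2^k}$, so at most $2^k+1$ of them span the rest. Lowering $d_k$ to $\min(d_k,2^k+1)$ therefore does not change the image of $\Psi_d$. By padding we may assume $d_k\le2^k+1$ for all hidden layers.

As a polynomial in the weights and inputs, $u_{k,j}$ has nonnegative coefficients. Their sum $\nu_k$ satisfies $\nu_1=2$ and $\nu_{k+1}=d_k\nu_k^2$. For the output this gives
$$\log_2\nu_L=D\Big(1+\sum_{k=1}^{L-1}2^{-k}\log_2d_k\Big)\le D\Big(1+\sum_{k\ge1}(k+1)2^{-k}\Big)=4D .$$
Each weight occurs in the output with degree at most $D$. So the coefficients of all the entries in one column of $J_d$ sum to at most $D\,2^{4D}$.

Let $\Delta$ be a nonzero $N\times N$ minor. Its coefficients are at most $(D\,2^{4D})^N\le2^{5N^2}$ in absolute value, and its degree in each weight is at most $ND<N^2$.

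By Chebyshev's estimates, for a suitable absolute $C$ the product of the primes in $(N^2,CN^2]$ exceeds $2^{5N^2}$. So $\Delta$ is a nonzero polynomial modulo one of these primes, say $p$. The integers $1,\dots,N^2$ are distinct modulo $p$, and their number exceeds the degree of $\Delta$ in each variable. Hence $\Delta$ is nonzero modulo $p$ at some point with coordinates among them.

This proves the upper bound for $\mu_L$. The lower bound is Theorem 1.1(i). □

## 8. Controls and verification

Lemma 3.1 agrees with the known bounds at both extremes. With singleton classes it gives the parameter count (D2) of [1]. For $(n,a,1)$ with $a\le n$ and a single class, it gives $an-\binom a2$, which is (D3).

It also agrees with the source's data. Columns with entries in $\{1,2,3\}$ lie on seven lines, so for the architecture of Proposition 1.4(ii) they force only one collision. The bound (4) then allows rank 131, which is consistent with the certificate of rank 129 reported in [1].

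The proofs above use no machine computation and have not been formalised. The only computational input is the theorem of [1] that $(2,3,3,4,5,8,8,2,1)$ is an MFA. It is used only to describe the example in Proposition 1.4(ii).

## References

[1] Korea Superintelligence Labs, *Minimal filling architectures of polynomial neural networks: a proof for the Dao–Rodriguez table, a certified census at depth eight, exact neurovariety dimensions, and a corrected defectivity criterion*, version 2, 2026.

[2] K. Dao and J. I. Rodriguez, *Minimal filling architectures for polynomial neural networks*, arXiv:2605.09609.

[3] J. Kileel, M. Trager and J. Bruna, *On the expressive power of deep polynomial neural networks*, NeurIPS 2019; arXiv:1905.12207.

[4] M. Zubkov, C. Wu, S. Yang, P. Mody and Y. Chen, *Expressivity of shallow neural networks over finite fields*, arXiv:2607.17090.

[5] S. Akbari and S. Jamshidi, *Algebraic expressivity certificates for shallow polynomial neural networks*, arXiv:2609.28500.

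[6] S. E. Leurgans, R. T. Ross and R. B. Abel, *A decomposition for three-way arrays*, SIAM J. Matrix Anal. Appl. **14** (1993), 1064–1083.

[7] A. Massarenti and M. Mella, *The Alexander–Hirschowitz theorem for neurovarieties*, arXiv:2511.19703.

[8] M. S. Paterson and L. J. Stockmeyer, *On the number of nonscalar multiplications necessary to evaluate polynomials*, SIAM J. Comput. **2** (1973), 60–66.

[9] R. C. Bose and S. Chowla, *Theorems in the additive theory of numbers*, Comment. Math. Helv. **37** (1962/63), 141–147.

[10] Z. Dvir, S. Kopparty, S. Saraf and M. Sudan, *Extensions to the method of multiplicities, with applications to Kakeya sets and mergers*, SIAM J. Comput. **42** (2013), 2305–2328.
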